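# Forecast horizon of stable implicit neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Migus, Salomon and Gallinari proved that an implicit ReLU residual network is stable when its weight matrices are triangular with negative diagonal. We ask how long such a network can remain accurate. On the advection equation, the best possible horizon is finite, even with unbounded weights and exact arithmetic. For a fixed number of blocks $K$, it grows like $e^{\Theta(M)}$ in the latent dimension $M$. For a fixed, large enough $M$, it grows like $K^{\Theta(\log K)}$. More generally, it is $\exp(\Theta(M\log^2 2K))$ when $M$ is large and at most polynomial in $K$. Far beyond this horizon, the network is on average no better than predicting the spatial mean. The limitation comes from triangularity: one weight outside the triangle allows any horizon at a fixed size, with all trajectories still bounded.

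## 1 Introduction and motivation

Auto-regressive neural solvers for partial differential equations (PDEs) often diverge when they are iterated. One remedy is to build stability into the architecture (Haber and Ruthotto, 2017; Zhang and Schaeffer, 2020). Migus et al. (2023) do so with the implicit block
$$x'=x+\mathrm{ReLU}(Wx'+b),\tag{1}$$
where $W$ is triangular with diagonal in $[-1,0)$. They encode the initial condition, iterate a stack of blocks in the latent space, and decode. They prove that latent trajectories are bounded, and observe that the forecasts nevertheless become inaccurate.

Some loss of accuracy is unavoidable. Each latent coordinate is nondecreasing and bounded, so every forecast converges, whereas an advected wave keeps moving. This argument does not say *when* the forecast fails. The diagonal may be arbitrarily close to zero and the other weights are unrestricted, so one could hope to postpone the failure at will. We show that this is impossible and determine how the attainable time depends on the size of the network.

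Two lines of work are close to this question. The first studies recurrent cascades, which are triangular recurrent networks. Giles et al. (1995) showed that they miss some regular languages. Knorozova and Ronca (2024) showed that sign and tanh cascades with positive recurrent weights cannot alternate forever under a constant input. These results are qualitative. The second line is quantitative but linear: Ran-Milo et al. (2024) count sign changes to show that a real diagonal state space model needs dimension of order $T$ to follow an oscillation up to time $T$.

We prove that for the nonlinear model (1), dimension $\Theta(\log T)$ is necessary and sufficient at fixed depth. At a fixed, large enough width, $\exp(\Theta(\sqrt{\log T}))$ blocks are necessary and sufficient. We know of no earlier weight-independent bound on the horizon of these networks.

Our proofs borrow several ideas. The exponent $\log^2K$ also occurs for parametric shortest paths (Gusfield, 1980; Carstensen, 1983; Gajjar and Radhakrishnan, 2019). We adapt Gusfield's midpoint argument, and our construction has the recursive shape of Carstensen's. Its subroutines add a value to a register that is already in use, as in Ben-Or and Cleve (1992). We remove their exceptional inputs by voting over shifts, in the spirit of Lu et al. (2021).

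## 2 Method

An $(M,K)$-*network* consists of a continuous affine encoder $E:L^2(\mathbb T)\to\mathbb R^M$, a composition $F$ of $K$ blocks (1), and an affine decoder $D:\mathbb R^M\to L^2(\mathbb T)$. Here $\mathbb T=\mathbb R/2\pi\mathbb Z$. Each block has its own weights and bias. We number the coordinates so that all the matrices $W$ are lower triangular, with diagonal in $[-1,0)$. The forecast from $f$ after $n$ steps is $DF^nEf$.

### 2.1 Horizon analysis

As in Migus et al. (2023), the target is the *Advection equation* $\partial_t\psi=-\frac14\partial_z\psi$, with solution operator $S_tf(z)=f(z-t/4)$. We fix three objects.

- A time step $\Delta t\in(0,1]$ such that $\alpha=\Delta t/(8\pi)$ is irrational. Their choice $\Delta t=1$ qualifies.
- A compact set $\mathcal F\subset L^2(\mathbb T)$ of initial conditions.
- A tolerance $0<\varepsilon<\max_{f\in\mathcal F}\|f-\bar f\|$, where $\bar f$ is the mean of $f$.

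For any larger tolerance, predicting $\bar f$ forever is accurate enough.

**Definition 2.1 (Forecast horizon).** $T(M,K)$ is the supremum of the times $N\Delta t$ for which some $(M,K)$-network satisfies
$$\|DF^nEf-S_{n\Delta t}f\|\le\varepsilon\qquad\text{for all }f\in\mathcal F,\ 0\le n\le N.\tag{2}$$

**Theorem 2.1 (Horizon theorem).** There are absolute constants $c,C>0$ and an integer $M_0=M_0(\mathcal F,\varepsilon,\Delta t)$ such that, for all $M\ge M_0$ and $K\ge1$,
$$cM\log^2(2K)\ \le\ \log T(M,K)\ \le\ CM\min\{K,\ \log(2K)\log(2KM)\}.$$
For a single block, $2^{(M-M_0)/4}\le T(M,1)\le4^{M+M_0}$.

The bounds on $\log T$ match up to a constant factor when $K$ is bounded, and also when $M\le K^{O(1)}$.

The upper bound rests on a property of the architecture that does not involve the PDE. A real sequence $(u_n)$ has a *crossing* at $n$ if exactly one of $u_n,u_{n+1}$ is positive. Let $\mathrm{Osc}(M,K)$ be the supremum of the number of crossings of $(\ell(F^nx))_{n\ge0}$, over all $(M,K)$-networks, initial states $x$ and affine functions $\ell$.

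**Theorem 2.2 (Oscillation theorem).** For all $M,K\ge1$,
$$\mathrm{Osc}(M,K)\le\min\Big\{\big((K+1)2^K\big)^M,\ (M+1)(2KM)^{M\log_2(4K)}\Big\}.$$
Moreover, let $f_k$ be the projection of $f\in L^2(\mathbb T)$ on $\mathrm{span}(\cos kz,\sin kz)$. Every $(M,K)$-network satisfies
$$\frac1N\sum_{n=0}^{N-1}\|DF^nEf-S_{n\Delta t}f\|^2\ \ge\ \sum_{k\ge1}\|f_k\|^2\Big(1-\frac{8\,\mathrm{Osc}(M,K)+4}{N|\sin\pi k\alpha|}\Big)_+ .\tag{3}$$

The right-hand side of (3) tends to $\|f-\bar f\|^2$ at a rate independent of the weights. The obstruction therefore holds for the mean-squared error, and even for a network fitted to one initial condition.

Stability alone imposes no such limit.

**Theorem 2.3 (One feedback weight).** There is $M_1=M_1(\mathcal F,\varepsilon,\Delta t)$ such that, for every $N$, (2) holds for a one-block network of width $M_1$ whose matrix has diagonal in $[-1,0)$ and exactly one nonzero entry above the diagonal. For this block, (1) always has a unique solution and every trajectory is bounded.

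Theorem 2.2 is proved in Appendix A, and the other two in Appendix B.

### 2.2 Construction

**Register programs.** Adding a large known drift to a signal makes it increasing. With this device, the network can run triangular programs on registers that move in both directions.

**Frequency multiplication.** The main task is to compute the phase $\{n\alpha\}$, where braces denote the fractional part. We start from a frequency $\beta$ so low that $\{n\beta\}=n\beta$ over the whole horizon. Successive stages then multiply the frequency. With one block, four coordinates double it. With $K$ blocks, seven coordinates multiply it by $K^{c\log K}$.

**Reusing one coordinate.** A coordinate can only apply increasing maps to itself, and it receives no feedback from later coordinates. It therefore cannot iterate a tent map. We show that it can still add a rapidly oscillating function of $t$ to its contents, provided it can read both $t$ and $t^2$. Four calls to a routine of one frequency give a routine whose frequency is higher by a large factor $B$, at an extra cost of $O(B)$ blocks. Recursing about $\log B$ times gives the quasi-polynomial gain.

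## 3 Discussion

**Width and depth.** In feedforward ReLU networks, the number of oscillations along a line of inputs is polynomial in the width and exponential in the depth (Telgarsky, 2016). For oscillations in time, the stability constraint makes width the more efficient resource.

**Linear regions.** Along a line, $F$ has at most $(2K+1)^M$ affine pieces. Indeed, on a segment where the earlier coordinates are affine after every block, formula (4) below shows that the next coordinate stays convex. Each of its $K$ units is then active on an interval. This count is polynomial in $K$, so it underestimates the horizon. The construction exploits the curvature of trajectories through the input $t^2$.

**Limitations.** The lower bound uses very large weights and exact arithmetic. It does not show that training finds such networks. Our bounds also do not match when $K\to\infty$ and $M$ is superpolynomial in $K$. There, the estimates of $\log T$ differ by a factor $O(1+\log M/\log 2K)$.

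## 4 Conclusion

The triangular constraint that guarantees stability also gives each network size a finite budget of oscillations. This budget is exponential in the width and quasi-polynomial in the depth, and both rates are attained by accurate forecasts of the advection equation. It remains open whether $\log T(M,K)=\Theta(M\log^22K)$ holds uniformly in both parameters.

## A Details on the upper bound

### A.1 Definitions and notations

One row of (1) reads $x'=x+(u-\lambda x')_+$, where $\lambda\in(0,1]$ and $u$ is affine in the earlier, already updated coordinates. Its unique solution is
$$x'=\phi(x)=\max\{x,\ (1-\theta)x+\theta q\},\qquad q=\frac u\lambda,\quad\theta=\frac{\lambda}{1+\lambda}.\tag{4}$$
The map $\phi$ is an increasing bijection that fixes its *threshold* $q$. We call row $m$ of block $k$ the *unit* $(k,m)$. It is *active* if $x<q$.

Fix a trajectory $x_n=F^nx_0$ and an integer $N$. Let $\sigma_m(n)$ record which units in rows $1,\dots,m$ are active during the step $n\to n+1$. Given $\sigma_m(n)$, the first $m$ coordinates after each block are fixed affine functions of $x_n^{\le m}$. The resulting map $x_n^{\le m}\mapsto x_{n+1}^{\le m}$ is triangular with positive diagonal.

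An *$m$-run* is a maximal interval of $\{0,\dots,N\}$ on which $\sigma_m$ is constant. A sequence is *$m$-adapted* if it has the form $\ell_{\sigma_m(n)}(x_n^{\le m})$ for a family of affine functions $\ell_\sigma$. A crossing at $n$ is *inside* an interval if the interval contains $n$ and $n+1$.

Let $P_m$ be the number of $m$-runs. Let $Z_m$ be the largest total number of crossings inside $m$-runs of an $m$-adapted sequence. Then $P_0=1$ and $Z_0=0$.

### A.2 Crossings inside runs

**Lemma A.1.** An $m$-adapted sequence has at most $m$ crossings inside each $m$-run. Moreover, $Z_m\le P_m+2^KZ_{m-1}$.

*Proof.* Let $u_n$ be $m$-adapted. Consider a run with pattern $(\sigma,\tau)$, where $\tau\in\{0,1\}^K$ describes row $m$. Let $a>0$ be the $m$-th diagonal entry of the corresponding affine map. When $n$ and $n+1$ lie in the run, the $m$-th coordinate cancels in
$$u_{n+1}-au_n=\ell'_{\sigma,\tau}(x_n^{\le m-1}),$$
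where $\ell'_{\sigma,\tau}$ is affine and depends only on the pattern.

This quantity is positive at upward crossings of $u$ and negative at downward ones. The two kinds alternate, so inside the run $u$ has at most one more crossing than $\ell'_{\sigma,\tau}(x_n^{\le m-1})$. The first claim follows by induction.

For fixed $\tau$, the sequence $\ell'_{\sigma_{m-1}(n),\tau}(x_n^{\le m-1})$ is $(m-1)$-adapted. The $m$-runs with this $\tau$ are disjoint subintervals of $(m-1)$-runs, so together they contain at most $Z_{m-1}$ of its crossings. Summing over $\tau$ gives the second claim. ∎

### A.3 Number of runs

**Lemma A.2.** For $1\le m\le M$,
$$P_m\le(K+1)P_{m-1}+K2^{K-1}Z_{m-1}\qquad\text{and}\qquad P_m\le(2KM)^{\log_2(4K)}P_{m-1}.$$

*Proof.* Fix an $(m-1)$-run $I$, and let $I^-$ be $I$ without its last point. For $n\in I^-$, let $\phi_1,\dots,\phi_{2K}$ be the maps (4) applied by row $m$ during the two steps starting at $n$. Their coefficients $\theta_i$ do not depend on $n$. Their thresholds $q_i$ are affine functions of $x_n^{\le m-1}$ determined by the pattern of $I$. Hence any fixed linear combination of the $q_i$ agrees, on all the sets $I^-$, with a single $(m-1)$-adapted sequence.

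Pull the thresholds back to time $n$ and compare them:
$$\gamma_i=(\phi_{i-1}\circ\dots\circ\phi_1)^{-1}(q_i),\qquad e_{ij}(n)=\mathbf 1[\gamma_i<\gamma_j].$$
Write $x=x_n^{(m)}$. The unit $(k,m)$ is active at step $n$ iff $x<\gamma_k$, and at step $n+1$ iff $x<\gamma_{k+K}$. So $e_{k,k+K}=1$ when the unit switches on, and $e_{k,k+K}=0$ when it switches off. Therefore
$$\#\{\text{switches of }(k,m)\text{ in }I\}\le1+\#\{\text{changes of }e_{k,k+K}\text{ in }I^-\}.\tag{5}$$

*First bound.* We have $e_{k,k+K}=1$ iff $\phi_{k+K-1}\circ\dots\circ\phi_{k+1}(q_k)<q_{k+K}$. By (4), the left side is the maximum of $2^{K-1}$ fixed linear combinations of the $q_i$. Each change of $e_{k,k+K}$ is thus a crossing of one of $2^{K-1}$ adapted sequences. Summing (5) over $I$ and $k$ gives $P_m-P_{m-1}\le K(P_{m-1}+2^{K-1}Z_{m-1})$.

*Second bound.* Let $r(L)$ be one plus the largest number of changes in $I^-$ of an $e_{ij}$ with $0<|i-j|\le L$. For adjacent indices, $e_{ij}$ compares $q_i$ with $q_j$. Lemma A.1 then gives $r(1)\le M$.

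Let $i<j\le i+2L$ and $l=\lfloor(i+j)/2\rfloor$. Applying $\phi_l\circ\dots\circ\phi_1$ shows that $\gamma_i$ and $\gamma_j$ are ordered like
$$\phi_l\circ\dots\circ\phi_{i+1}(q_i)\qquad\text{and}\qquad\phi_{l+1}^{-1}\circ\dots\circ\phi_{j-1}^{-1}(q_j).$$
The branches used in the first expression are determined by the $e_{ik}$ with $i<k\le l$. Those in the second are determined by the $e_{jk}$ with $l<k<j$. These are fewer than $2L$ indicators, each with index gap at most $L$. We can thus cut $I^-$ into at most $2L\,r(L)$ intervals on which all of them are constant.

On each interval, the difference of the two expressions is a fixed linear combination of thresholds. By Lemma A.1, it and its negative each have at most $M-1$ crossings there. This controls both $e_{ij}$ and $e_{ji}$, and gives $r(2L)\le2LM\,r(L)$.

With $s=\lceil\log_2K\rceil$, we obtain $r(K)\le M(2KM)^s$. By (5), $I$ contains at most $1+K\,r(K)\le(2KM)^{s+1}$ runs of level $m$. ∎

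### A.4 Proof of Theorem 2.2

An affine readout has at most $P_M+Z_M$ crossings inside $\{0,\dots,N\}$. Lemma A.1 and the first bound of Lemma A.2 give
$$P_m+Z_m\le2P_m+2^KZ_{m-1}\le(K+1)2^K(P_{m-1}+Z_{m-1}).$$
Lemma A.1 also gives $P_M+Z_M\le(M+1)P_M$, to which we apply the second bound of Lemma A.2. Since $N$ is arbitrary, both estimates of $\mathrm{Osc}=\mathrm{Osc}(M,K)$ follow.

For (3), fix $k$ and put $A=\|f_k\|$. In an orthonormal basis of the $k$-th mode, the exact solution has coefficients $A\cos(2\pi k\alpha n+\varphi)$ and $A\sin(2\pi k\alpha n+\varphi)$. Let $c_n$ be either one. Its partial sums are bounded in absolute value by $A/|\sin\pi k\alpha|$.

Let $u_n$ be the corresponding coefficient of the forecast, and let $\tilde u_n$ be $u_n$ clipped to $[-A,A]$. The total variation of $\tilde u$ is the integral over $y\in[-A,A]$ of the number of crossings of $u-y$. It is therefore at most $2A\,\mathrm{Osc}$. Summation by parts yields
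$$\Big|\sum_{n<N}\tilde u_nc_n\Big|\le\frac{(2\,\mathrm{Osc}+1)A^2}{|\sin\pi k\alpha|}.$$
Now $(u_n-c_n)^2\ge(\tilde u_n-c_n)^2\ge c_n^2-2\tilde u_nc_n$. Averaging over $n$ and adding the two coefficients shows that the error in mode $k$ is at least the $k$-th term of (3). Summing over $k$ completes the proof. ∎

## B Details on the construction

### B.1 Register programs

A *program* has ordered real registers. Each time step executes the same $K$ *rounds*. A round updates the registers in order, each by one instruction:
$$\text{(L)}\quad y\leftarrow ay+u,\ \ a\in[\tfrac12,1],\qquad\qquad\text{(R)}\quad y\leftarrow y+(u-\theta y)_+,\ \ \theta\in[0,\tfrac12].$$
Here $u$ is any affine function of the current values of earlier registers. Doing nothing is a case of (L). A register may be declared *mirrored*. It then uses $y\leftarrow y-(u+\theta y)_+$ in place of (R), which amounts to storing $-y$. Registers start at zero unless stated otherwise.

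**Lemma B.1 (Simulation).** Fix a program with $R$ registers and $K$ rounds, a compact set of initial values, and an integer $N$. With affine encoding and decoding, a stack of $K$ blocks of width $R+1$ can reproduce the register values for $n\le N$ to any accuracy.

*Proof.* We first allow zero diagonal entries. The first coordinate is a clock that starts at $0$ and increases by $1$ in each block. We store a register $y$ as $x=y+\Lambda\nu$. Here $\nu$ counts the (L) instructions it has executed, and $\Lambda$ exceeds every change $|y'-y|$ that occurs up to time $N$. For a fixed round, $\nu$ is an affine function of the clock. So updated registers are affine in the updated coordinates.

For (L),
$$x'-x=\Lambda+y'-y=\Lambda-(a^{-1}-1)y'+u/a,$$
which is positive and hence equal to its positive part. For (R), checking the two cases gives
$$x'-x=y'-y=\frac{(u-\theta y')_+}{1-\theta}.$$
Both are rows of (1), with diagonal entries $1-a^{-1}$ and $-\theta/(1-\theta)$ in $[-1,0]$.

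Finally, replace each zero diagonal entry by a small negative number. The solution $x'=x+(u-\lambda x)_+/(1+\lambda)$ of a row is jointly continuous for $\lambda\ge0$. The error over $N$ steps therefore tends to zero uniformly on the compact set. ∎

### B.2 From the phase to the forecast

**Lemma B.2 (Decoding).** Let $X$ be a compact subset of a Euclidean space and $h$ a continuous map from $X$ to the unit circle. Suppose that after each step $n\le N$, an affine function of the registers takes a value $\xi_n\in X$ with $h(\xi_n)=e^{2\pi in\alpha}$. Then $R_0$ further registers, acting only in the last round, produce a forecast with error at most $\varepsilon/2$ on $\mathcal F$ for $n\le N$. The number $R_0$ depends only on $X,h,\mathcal F,\varepsilon,\Delta t$.

*Proof.* Choose a Fourier truncation $\Pi$ with $\|f-\Pi f\|\le\varepsilon/4$ on $\mathcal F$, and store $v=\Pi f$ in constant registers. The vector
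$$S_{n\Delta t}v-\tfrac12S_{(n-1)\Delta t}v$$
is a fixed continuous function of $(\xi_n,v)\in X\times\Pi\mathcal F$. One-hidden-layer ReLU networks are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993). So this function is within $\varepsilon/8$ of some $g=\sum_iw_i(u_i)_+$, with vectors $w_i$ and affine functions $u_i$.

Accumulate each $(u_i)_+$ in its own register. A linear combination $s$ of these registers then satisfies $s_0=0$ and $s_n-s_{n-1}=g(\xi_n,v)$. Add a vector of registers with $y_0=-v/2$ and $y_n=(y_{n-1}+s_n)/2$. The output $o_n=2(s_n-y_n)$ satisfies
$$o_0=v,\qquad o_n=\tfrac12o_{n-1}+g(\xi_n,v).$$
By induction, $\|o_n-S_{n\Delta t}v\|\le\varepsilon/4$. ∎

### B.3 Doubling the frequency with one round

On a given finite set of reals, the indicator of an interval agrees with a trapezoid function. It is thus a linear combination of four ReLUs there.

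**Lemma B.3 (Doubling).** For every $r\ge0$, a one-round program with $4r+1$ registers has $\{n\alpha\}$ as an affine readout for all $n<2^r/\alpha$.

*Proof.* The first register holds $n$. For $\beta=2^{-r}\alpha$ we have $\{n\beta\}=n\beta$ on the stated range. Suppose that $\xi=\{n\beta\}$ is available for some $\beta<1/2$. Then
$$\{2n\beta\}=\xi+n\beta-\lfloor n\beta+\tfrac12\rfloor.$$
From $n-1$ to $n$, the last floor increases by $\mathbf 1[\frac12\le\xi<\frac12+\beta]$. Since $\xi$ takes finitely many values, this increment is a combination of four ReLUs of $\xi$. Accumulating them in four registers makes $\{2n\beta\}$ available. We repeat this $r$ times. ∎

### B.4 An oscillating chain on one register

Let $\eta^{-1}\ge16$ be an integer and $B=\eta^{-3}$. For $t\in[0,1]$, define
$$s_j(t)=\mathrm{dist}(B^jt,2\mathbb Z),\qquad G_j=\{t\in[0,1]:\mathrm{dist}(B^it,\mathbb Z)\ge4\eta\ \text{ for }0\le i\le j\}.$$
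A *link* is a map of one of two kinds:

- $y\mapsto y+q(t)$, where $q$ is a polynomial of degree at most $2$ with $|q|\le1$ on $[0,1]$;
- $y\mapsto\chi(y)$, where $\chi$ is concave and piecewise affine, with at most $B$ kinks, slopes in $[B^{-2},B^2]$, and a zero in $[-1,1]$.

A *chain* $\Phi_t$ is a composition of links.

**Lemma B.4 (Chain).** For $j\ge0$ and $e\in\{0,1\}$, there is a chain of at most $5\cdot4^j$ links such that
$$\Phi_t(y)=y+(s_j(t)-e)^2\qquad\text{for }t\in G_j,\ |y|\le1.$$

*Proof.* For $j=0$, one link suffices. Assume the claim for $j$ and both values of $e$. Let $t\in G_{j+1}$ and put $s=s_j(t)\in[4\eta,1-4\eta]$. Let $w=w(s)$ be the nearest point of $(2\mathbb Z+e)/B$. Then $|s-w|\le\eta^3$ and
$$(s_{j+1}(t)-e)^2=B^2(s-w)^2.$$
The interval $[4\eta,1-4\eta]$ splits into *cells* on which $w$ is constant. Their endpoints lie in $\mathbb Z/B$.

*Step 1: three concave maps.* On this interval, set
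$$(a_1,a_2,a_3,a_4)=\big(\eta s^2,\ (1-s)^2,\ s^2,\ \eta(1-s)^2\big),$$
$$(p_1,p_2,p_3,p_4)=(1,\ w-\eta,\ 1-w-\eta,\ 1).$$
Each $p_k$ lies in $[2\eta,1]$ and is constant on cells. Define continuous functions of $s$ by
$$g_1=a_1,\qquad g_{k+1}=\chi_k\circ g_k+a_{k+1}\quad(k=1,2,3).$$
Here $\chi_k$ is the continuous piecewise affine map that vanishes at $g_k(1/2)$ and has slope $p_k/p_{k+1}$ on the $g_k$-image of each cell. We extend it to $\mathbb R$ with its extreme slopes.

This definition requires $g_1,g_2,g_3$ to be strictly monotone, which we check in turn. Inside cells, $p_{k+1}g'_{k+1}=p_kg'_k+p_{k+1}a'_{k+1}$. Hence
$$
\begin{aligned}
\tfrac12p_1g_1'&=\eta s\ \ge\ \eta^2,\\
\tfrac12p_2g_2'&=\eta-w(1-s)\ \le\ -\eta,\\
\tfrac12p_3g_3'&=s-w+\eta(1-s)\ \ge\ \eta^2,\\
\tfrac12p_4g_4'&=s-w.
\end{aligned}\tag{6}
$$
The second line uses $w(1-s)\ge4\eta(1-4\eta)-\eta^3\ge2\eta$.

The functions $g_1$ and $g_3$ increase, while $p_1/p_2$ and $p_3/p_4$ decrease with $w$. The function $g_2$ decreases, while $p_2/p_3$ increases with $w$. So all three maps $\chi_k$ are concave. Their zeros $g_k(1/2)=a_k(1/2)$ lie in $[0,1]$, and they are links.

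By the last line of (6) and continuity, $g_4=(s-w)^2+\kappa$ for a constant $\kappa$. Evaluating at $s=1/2$ gives $|\kappa|\le1$.

*Step 2: sizes.* The function $\chi_k\circ g_k=g_{k+1}-a_{k+1}$ vanishes at $1/2$. By (6),
$$0<(\chi_1\circ g_1)'<-a_2',\qquad-a_3'<(\chi_2\circ g_2)'<0.$$
Integrating from $1/2$, and using the formula for $g_4$ in the third case, we get
$$|\chi_1\circ g_1|\le\tfrac34,\qquad|\chi_2\circ g_2|\le\tfrac34,\qquad|\chi_3\circ g_3|\le\tfrac34\eta+\eta^6.\tag{7}$$

*Step 3: the chain.* By induction, a chain can add $a_2$ or $a_3$ to any input in $[-1,1]$. After conjugation by the scaling $y\mapsto\eta y$, a chain can add $a_1$ or $a_4$ to any input in $[-\eta,\eta]$. The new chain is, in order,
$$\times B^{-2},\quad+a_1,\quad\chi_1,\quad+a_2,\quad\chi_2,\quad+a_3,\quad\chi_3,\quad+a_4,\quad-\kappa,\quad\times B^2.$$
Put $\delta=y/B^2$, so that $|\delta|\le\eta^6$. We claim that the value after the addition of $a_k$ is $g_k(s)+\delta/p_k$.

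This holds for $k=1$. Suppose it holds for some $k\le3$. Since $t\in G_{j+1}$, the point $s$ is at distance at least $4\eta/B=4\eta^4$ from the ends of its cell. By (6), $g_k(s)$ is at distance at least $8\eta^6/p_k$ from the ends of the image of that cell. The perturbation $\delta/p_k$ therefore crosses no kink, and $\chi_k$ returns $\chi_k(g_k(s))+\delta/p_{k+1}$. By (7), this is a valid input for the next addition, which proves the claim.

The output is $y+B^2(s-w)^2$, as required. The lengths satisfy $L_0=1$ and $L_{j+1}\le4L_j+10$, so $L_j\le5\cdot4^j$. ∎

**Lemma B.5 (Running a chain).** Let $\Phi_t$ have $L$ links, and let $t\in[0,1]$ and $t^2$ be affine in earlier registers. With $O(LB)$ instructions, a mirrored register can execute $y\leftarrow\mu\Phi_t(y)$ for a constant $\mu>0$. This map preserves $[-1,1]$ for every $t\in[0,1]$.

*Proof.* Put $\rho=B^{-2}$. Replace the $k$-th link $\chi$, of either kind, by $y\mapsto\rho^k\chi(\rho^{1-k}y)$. The new maps compose to $\rho^L\Phi_t$. Each has slopes in $[\rho^2,1]$ and increases $|y|$ by at most $1$. A final multiplication by $1/(L+1)$ gives the invariance, with $\mu=\rho^L/(L+1)$.

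An affine map of slope $a\in(0,1]$ takes at most $1+\log_2(1/a)$ instructions (L). For a concave map, we first create its kinks from right to left. A kink at $y_0$ with slope ratio $a<1$ takes $\lceil\log_2(1/a)\rceil$ instructions $y\leftarrow y-\theta(y-y_0)_+$. We then apply the affine map of the leftmost piece. The ratios multiply to at least $\rho^2$, so each link costs $O(B)$ instructions. ∎

### B.5 Multiplying the frequency with many rounds

**Lemma B.6 (Multiplication).** There is an absolute constant $C_0$ with the following property. For each $j\ge1$ there is an integer $Q\ge2^{3j^2}$ such that, for every $r\ge0$, a program with $7r+2$ registers and at most $C_02^{6j}$ rounds has $\{n\alpha\}$ as an affine readout for all $n<Q^r/\alpha$.

*Proof.* Take $\eta=2^{-j-8}$, $B=\eta^{-3}$, $Q=B^{j+1}/4$ and $J=4(j+1)$. Note that $20J\eta\le1/2$.

*Step 1: shifts.* For $0\le l<J$, let
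$$\tau_l=10\,l\,\eta\sum_{i=0}^jB^{-i}.$$
Then $\tau_l\in[0,1/2]$ and $B^{j+1}\tau_l\in\mathbb Z$, because $\eta B$ is an integer. For $l>l'$ and $0\le i\le j$, the fractional part of $B^i(\tau_l-\tau_{l'})$ is
$$10(l-l')\eta\sum_{i'=i}^jB^{i-i'}\in[10\eta,\tfrac12].$$
So for given $t$ and $i$, at most one $l$ has $\mathrm{dist}(B^i(t+\tau_l),\mathbb Z)<4\eta$. Hence, for every $t\in[0,1/2]$, at most $j+1=J/4$ of the points $t+\tau_l$ lie outside $G_j$.

*Step 2: registers.* Let $\beta_i=Q^{i-r}\alpha$ and $\xi_i=\{n\beta_i\}$. On the stated range, $\xi_0=n\beta_0$. The first two registers hold $n$ and $H_0=\xi_0(1-\xi_0)$. Each stage $i=1,\dots,r$ has seven registers, in the order
$$y,\ \tilde y,\ V^+,\ V^-,\ U^+,\ U^-,\ H_i.$$
The first two are mirrored. At the start of the step $n\to n+1$, we maintain
$$y=\tilde y\in[-1,1],\qquad V:=V^+-V^-\in[0,\tfrac{4J}3],\qquad U^+-U^-=\lfloor n\beta_i\rfloor,\qquad H_i=\xi_i(1-\xi_i).$$
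These conditions hold at $n=0$. They make $\xi_i$ and $\xi_i^2$ affine in the registers.

*Step 3: the carry.* Stage $i$ must compute $d=\lfloor(n+1)\beta_i\rfloor-\lfloor n\beta_i\rfloor\in\{0,1\}$. Since $\beta_i$ is irrational, $d=1$ iff $\mathrm{dist}((n+\frac12)\beta_i,\mathbb Z)<\beta_i/2$. Put
$$t=\tfrac14\big(\xi_{i-1}+\tfrac12\beta_{i-1}\big)\in[0,\tfrac12].$$
Then $B^{j+1}(t+\tau_l)\equiv(n+\frac12)\beta_i\pmod1$. So for every $l$,
$$d=1\iff s_j(t+\tau_l)^2\in Y:=\{s^2:\ s\in[0,1],\ \mathrm{dist}(Bs,\mathbb Z)<\beta_i/2\}.$$
The set $Y$ is a union of $B+1$ intervals.

*Step 4: voting.* Divide $V^+$ and $V^-$ by $4$. Let $\Phi$ be the chain of Lemma B.4 with $e=0$. For each $l$, do the following.

1. Execute $y\leftarrow\mu\Phi_{t+\tau_l}(y)$ by Lemma B.5.
2. Add $\mathbf 1_Y(y/\mu-\tilde y)$ to $V$.
3. Execute $\tilde y\leftarrow\mu\Phi_{t+\tau_l}(\tilde y)$, which restores $y=\tilde y\in[-1,1]$.

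The argument of the indicator does not depend on $V^\pm$, and it takes finitely many values over the horizon. On these values the indicator is a combination of $4(B+1)$ ReLUs. We add the terms with positive coefficients to $V^+$, and the negatives of the other terms to $V^-$.

If $t+\tau_l\in G_j$, the argument equals $s_j(t+\tau_l)^2$, so the vote equals $d$. Thus at most $J/4$ votes are wrong, and the old value of $V$ contributes between $0$ and $J/3$. At the end, $V\in[3J/4,4J/3]$ if $d=1$, and $V\in[0,7J/12]$ if $d=0$.

All stages vote in the same rounds. This is possible because voting does not modify $n$, $U^\pm$ or $H_i$.

*Step 5: update.* Use two rounds to execute, for $0\le i\le r$,
$$H_i\leftarrow H_i+\beta_i(1-\beta_i)-2\beta_i\xi_i+2(\xi_i+\beta_i-1)_+ .$$
This gives the next value of $H_i$, since $\{u\}(1-\{u\})=u(1-u)+2(u-1)_+$ for $u\in[0,2)$.

In the last round, increment $n$. With $u=6V/J-7/2$, add $u_+$ to $U^+$ and $(u-1)_+$ to $U^-$. By Step 4, the difference of these two increments is $d$. All invariants are restored.

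The number of rounds is $O(J4^jB)=O(2^{6j})$. ∎

### B.6 Proof of Theorem 2.1

*Upper bound.* Choose $f\in\mathcal F$ and $k_0$ with $\sum_{k=1}^{k_0}\|f_k\|^2>\varepsilon^2$. If (2) holds, then (3) forces $N\le C'(\mathrm{Osc}(M,K)+1)$, where $C'$ depends only on $\mathcal F,\varepsilon,\Delta t$. Theorem 2.2 gives the stated bounds once $M_0$ is large enough to absorb $C'$.

*Lower bound.* Apply Lemma B.2 with $X=[0,1]$ and $h(\xi)=e^{2\pi i\xi}$, and then Lemma B.1 with output error at most $\varepsilon/2$. Programs can be padded with idle rounds and registers. Since $\Delta t/\alpha=8\pi$ and $\Delta t\le1$, Lemmas B.3 and B.6 give
$$
\begin{aligned}
T(M,K)&\ge2^r&&\text{if }M\ge4r+R_0+2,\\
T(M,K)&\ge2^{3j^2r}&&\text{if }M\ge7r+R_0+3\text{ and }K\ge C_02^{6j}.
\end{aligned}
$$
The first line gives the one-block bound. It also gives the general bound when $K$ is below any fixed absolute constant. For larger $K$, we use the second line with $j=\lfloor\frac16\log_2(K/C_0)\rfloor$. When $M\ge M_0$ and $M_0$ is large, we can take $r\ge M/8$. ∎

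### B.7 Proof of Theorem 2.3

Let $\omega=2\pi\alpha\le1/4$. Let $P$ be the cyclic $3\times3$ permutation matrix with one entry above the diagonal. Set
$$a=\frac{2\sin\omega}{\sqrt3},\qquad\lambda=\frac a2-1+\cos\omega,\qquad W_0=-\lambda I-aP.$$
We have $\lambda>0$ because $\tan(\omega/2)<1/\sqrt3$, and $\lambda+a<\sqrt3\sin\omega<1$.

The matrix $I-W_0$ has eigenvalue $1+\lambda+ae^{-2\pi i/3}=e^{-i\omega}$. If $v$ is a corresponding eigenvector, then $y_n=\mathrm{Re}(e^{i\omega n}v)$ solves $y_{n+1}=y_n+W_0y_{n+1}$. This sequence lies on a fixed ellipse, and $e^{i\omega n}$ is a real-linear function of $y_n$.

Place the three coordinates $x_n=y_n+\Lambda n\mathbf 1$ directly after the clock. For large $\Lambda$,
$$x_{n+1}-x_n=\big(\Lambda\mathbf 1+W_0(x_{n+1}-\Lambda(n+1)\mathbf 1)\big)_+,$$
which has the form (1). Append the registers of Lemma B.2, with $X$ the ellipse, and store them as in Lemma B.1. The width does not depend on $N$.

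Since $\|W_0\|_\infty<1$, the implicit equation for the three coupled coordinates is a contraction. Its solution is unique and depends continuously on the data. The other rows are triangular. We can therefore make the zero diagonal entries slightly negative, as in Lemma B.1, and (2) holds.

It remains to prove boundedness from an arbitrary initial state. All coordinates are nondecreasing, and each row satisfies $x'\le\max(x,q)$ by (4). The perturbed clock has a constant threshold, so it is bounded. The off-diagonal entries of $W_0$ are nonpositive, so their contribution to the three thresholds never exceeds its value at the initial state. These thresholds are thus bounded above, and the three coordinates are bounded. Boundedness of the remaining coordinates follows by induction along the triangle. ∎
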